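\documentclass[12pt]{amsart}
\usepackage{amssymb,amsfonts}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\swapnumbers
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cB}{{\mathcal B}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbZ}{{\mathbb Z}}
\newcommand{\fm}{{\mathfrak m}}
\newcommand{\ve}{\varepsilon}
\newcommand{\sig}{\sigma}
\newcommand{\del}{\delta}
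\newcommand{\la}{\lambda}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Criteria for non-uniform Berry-Esseen theorems]{Necessary and sufficient conditions for non-uniform Berry-Esseen theorems under a weak Fourier expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $W_n$ be random vectors in $\bbR^d$ and let $\sig_n\to\infty$. We assume that on a ball of radius of order $\sig_n$ the characteristic function of $W_n$ has an Edgeworth type expansion, whose integrated error is smaller than $\sig_n^{-1}$ by an explicit power of $\ln\sig_n$. No derivative of the characteristic function has to be estimated. Under this assumption, the non-uniform Berry-Esseen bound over convex sets with rate $\sig_n^{-1}$ and power $s>1$ is equivalent to a tail bound. It is also equivalent to a one sided inequality for a finite difference of the characteristic function at the origin. The power of the logarithm, which depends on $s$ and $d$, cannot be lowered.

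For $d=1$, Hafouta obtained the power $m$ from bounds on the derivatives of orders $3,\dots,m+1$ of the logarithmic characteristic function. We show that the bounds of orders three and four already give all powers, provided that all moments are bounded. The full set of bounds gives the optimal power $m+1$ when $m\geq3$, while for $m=2$ it gives every power below $3$ but not $3$. As an application, we obtain the power $2\beta-3$ for Lipschitz observables with non-degenerate covariance on mixing expanding Young towers with return time tails $O(n^{-\beta})$, $\beta>3$. Intermittent maps show that this power is optimal.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Non-uniform Berry-Esseen theorems}
Consider centered random variables $S_n$ with standard deviations $\sig_n\to\infty$. Write $F_n$ for the distribution function of $W_n=S_n/\sig_n$ and $\Phi$ for the standard normal one. A non-uniform Berry-Esseen theorem with power $s$ is an estimate
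\begin{equation}\label{NU}
|F_n(x)-\Phi(x)|\leq C\sig_n^{-1}(1+|x|)^{-s},\qquad x\in\bbR.
\end{equation}
For independent summands such estimates go back to Nagaev \cite{Na}; see also \cite{Mi,Pe}, and \cite{Ro} for random vectors. For stationary functions of iid sequences, Jirak \cite{J1} recently proved \eqref{NU} under a sharp dependence condition, and related bounds appear in \cite{J2} and \cite[Appendix D]{St}. Those arguments use the independent variables behind the process.

We are interested in criteria which involve only the law of $W_n$. Put $\Lambda_n(t)=\ln\bbE[e^{itW_n}]+t^2/2$ and, for an integer $m\geq2$, consider the following condition of Dolgopyat and Hafouta \cite{DH}: there are $C,\ve>0$ such that
\begin{equation}\tag{$H_m$}
\sup_{|t|\leq\ve\sig_n}|\Lambda_n^{(j)}(t)|\leq C\sig_n^{2-j},\qquad 3\leq j\leq m+1.
\end{equation}
The main theorem of Hafouta \cite[Theorem 5]{Ha} states that $(H_m)$ implies \eqref{NU} with $s=m$. It applies to many Markov chains, dynamical systems and products of random matrices, and Edgeworth expansions in the same framework are given in \cite{Ha2}. Each additional power costs one more derivative on the whole interval $|t|\leq\ve\sig_n$. This cost comes from the non-uniform smoothing inequality \cite[Ch. VI, Lemma 8]{Pe}; see \cite{Pi} for another Fourier approach. In $\bbR^d$, the usual Fourier method uses $d+1$ derivatives already for uniform bounds over convex sets \cite{BR,MN}.

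There is a classical way to avoid derivatives, due to Esseen \cite{Es} and Kolodyazhnyi (see \cite[Ch. V]{Pe}). It combines a uniform bound with a comparison of the $s$-th absolute moments, but it loses the factor $(\ln\sig_n)^{s/2}$ in \eqref{NU}.

\subsection{Main results: a characterization of the admissible powers}
Throughout the paper $W_n$ are random vectors in $\bbR^d$, $Z$ is a standard normal vector with density $\varphi$, and $\sig_n\geq3$ are numbers tending to infinity. We set
$$
L_n=\sqrt{\ln\sig_n}.
$$
All convex sets are Borel. The letters $C,c$ denote positive constants which may depend on $d$ and on the other fixed parameters, but not on $n$ or on the point or set under consideration.

\begin{definition}
For $r\geq0$ let
$$
D_n(r)=\sup\big\{|\bbP(W_n\in A)-\bbP(Z\in A)|:\ A\text{ convex},\ \dist(0,\partial A)\geq r\big\}.
$$
The sequence $W_n$ satisfies the \emph{non-uniform Berry-Esseen theorem with power $s$} if $D_n(r)\leq C\sig_n^{-1}(1+r)^{-s}$ for all $n$ and $r\geq 0$.
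\end{definition}

For $d=1$ this is the same as \eqref{NU}. Our results are as follows.
\begin{itemize}
\item Assume a weak expansion of the characteristic function, which need not involve any derivatives. Then each of two simple conditions is necessary and sufficient for the power $s>1$, in every dimension (Theorem \ref{Main}). The accuracy required of the expansion is optimal (Theorem \ref{Sharp}).
\vskip0.1cm
\item If the error in the expansion is $O(\sig_n^{-1-\del})$, then up to $O(\sig_n^{-1}e^{-cr^2})$ the quantity $D_n(r)$ vanishes for $r<2L_n$ and equals $\bbP(|W_n|\geq r)$ for $r\geq 2L_n$. In this case the logarithmic loss in Esseen's argument disappears (Theorem \ref{Main2}).
\vskip0.1cm
\item For $d=1$, condition $(H_3)$ and bounded moments give all powers. Condition $(H_m)$ alone gives the power $m+1$ if $m\geq3$, and all powers below $3$ if $m=2$. Neither range can be enlarged (Corollary \ref{CorH} and Theorem \ref{Sharp}).
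\vskip0.1cm
\item For Lipschitz observables with non-degenerate covariance on mixing expanding Young towers with tails $O(n^{-\beta})$, $\beta>3$, we obtain the power $2\beta-3$ (Theorem \ref{Tower}). For intermittent maps and centered observables which do not vanish at the neutral fixed point this is the exact power, whereas $(H_m)$ fails for all $m>\beta-1$ (Corollary \ref{LSV}).
\end{itemize}

Several ingredients are classical. Separating the ranges $|x|\lesssim L_n$ and $|x|\gtrsim L_n$ is the idea of \cite{Es}, see also \cite{Mi}. Fourier methods for convex sets go back to \cite{Es,vB}. The link between tails and differences of a characteristic function at the origin is also well known, see \cite{Bo}. The main step here is a local smoothing inequality (Proposition \ref{Local}). In it the cost $\sig_n^{-1}$ of smoothing comes with a Gaussian weight, so logarithms are lost only in the remainder of the expansion.

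\section{Main abstract results}

Call a sequence of complex polynomials $P_n$ on $\bbR^d$ \emph{admissible} if $P_n(0)=0$ and the degrees and coefficients are bounded in $n$. Given such a sequence and events $\Omega_n$, let
\begin{equation}\label{rho}
\rho_n(t)=\bbE\big[e^{i\ip{t}{W_n}}\one_{\Omega_n}\big]-e^{-|t|^2/2}\big(1+\sig_n^{-1}P_n(t)\big).
\end{equation}
The events allow for truncation. Except in Section \ref{SecTower}, we will always choose $\Omega_n$ to be the whole space.

\begin{assumption}\label{AssS}
For a given $s>1$ there are admissible polynomials $P_n$, events $\Omega_n$, an integer $k\geq0$ and constants $\ve,K>0$ such that for all $1\leq b\leq L_n$,
\begin{equation}\label{J}
J_n(b):=\bbP(\Omega_n^c)+b^{d-k}\sum_{|\alpha|\leq k}\int_{|t|<\ve\sig_n}\frac{|\partial^\alpha\rho_n(t)|}{1+b|t|}\,dt\leq K\sig_n^{-1}b^{-s}.
\end{equation}
Here $\partial^\alpha\rho_n$ are weak derivatives, assumed to be integrable on $\{|t|<\ve\sig_n\}$.
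\end{assumption}

\begin{remark}\label{RemLog}
The integer $k$ is at our disposal, and $k=0$ is allowed for every $s$ and $d$. If $k\leq s+d-1$ and $\Omega_n$ is the whole space, then \eqref{J} follows from
\begin{equation}\label{LogCond}
\sum_{|\alpha|\leq k}\int_{|t|<\ve\sig_n}|\partial^\alpha\rho_n(t)|\,\frac{dt}{|t|}=O\left(\sig_n^{-1}(\ln\sig_n)^{-(s+d-1-k)/2}\right).
\end{equation}
Thus each derivative can be traded for a factor $\sqrt{\ln\sig_n}$ in the accuracy.
\end{remark}

In most applications one gains a power of $\sig_n$. The next condition implies Assumption \ref{AssS} with $k=0$ for all $s$ at once, since it gives $J_n(b)\leq Cb^d\sig_n^{-1-\del}$.

\begin{assumption}\label{AssD}
There are admissible polynomials $P_n$, events $\Omega_n$ and constants $\ve>0$, $\del\in(0,1]$ such that
$$
\bbP(\Omega_n^c)+\int_{|t|<\ve\sig_n}\frac{|\rho_n(t)|}{1+|t|}\,dt=O(\sig_n^{-1-\del}).
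$$
\end{assumption}

\begin{theorem}\label{Main}
Let Assumption \ref{AssS} hold with some $s>1$, and fix an integer $N>s/2$. The following are equivalent.
\begin{enumerate}
\item[(i)] $W_n$ satisfies the non-uniform Berry-Esseen theorem with power $s$.
\item[(ii)] There are $a,C>0$ such that $\bbP(|W_n|\geq r)\leq C\sig_n^{-1}r^{-s}$ for all $n$ and $r\geq aL_n$.
\item[(iii)] There is $C>0$ such that for all $n$ and $|t|\leq 1/L_n$,
$$
\bbE\big[\sin^{2N}\ip{t}{W_n}\big]\leq\bbE\big[\sin^{2N}\ip{t}{Z}\big]+C\sig_n^{-1}|t|^s.
$$
\end{enumerate}
\end{theorem}

If $f_n$ denotes the characteristic function of $W_n$, then
\begin{equation}\label{Diff}
\bbE\big[\sin^{2N}\ip{t}{W_n}\big]=4^{-N}\sum_{l=-N}^N(-1)^l\binom{2N}{N+l}f_n(2lt).
\end{equation}
So (iii) concerns only the values of $f_n$ in a shrinking neighborhood of the origin. Under Assumption \ref{AssD} we can say more, and the weight need not be a power.

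\begin{theorem}\label{Main2}
Let Assumption \ref{AssD} hold.
\begin{enumerate}
\item[(a)] We have $\bbP(|W_n|\geq2L_n)\leq C\sig_n^{-1-\del/2}$. For every $a\geq2$ there are $C,c>0$ such that
\begin{equation}\label{Master}
\Big|D_n(r)-\one_{\{r\geq aL_n\}}\bbP(|W_n|\geq r)\Big|\leq C\sig_n^{-1}e^{-cr^2},\qquad r\geq0.
\end{equation}
\item[(b)] If $s>1$ and $\bbE|W_n|^s\leq\bbE|Z|^s+C\sig_n^{-1}$, then $W_n$ satisfies the non-uniform Berry-Esseen theorem with power $s$.
\item[(c)] $W_n$ satisfies the non-uniform Berry-Esseen theorem with every power if and only if $\sup_n\bbE|W_n|^q<\infty$ for every $q>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
Integrating the tails shows that the power $s$ implies $\bbE|W_n|^q=\bbE|Z|^q+O(\sig_n^{-1})$ for $0<q<s$, as in \cite[Corollary 6]{Ha}. Up to the endpoint, part (b) is the converse of this implication.
\end{remark}

\subsection{Conditions on the logarithmic characteristic function}
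The next theorem replaces $(H_m)$ by a Taylor type bound at the origin, whose order need not be an integer.

\begin{theorem}\label{Taylor}
Let $q>3$ be real. Suppose that for $|t|\leq\ve\sig_n$ we have $f_n(t)=e^{-|t|^2/2+\Lambda_n(t)}$ and
\begin{equation}\label{Peano}
\Big|\Lambda_n(t)-\sum_{3\leq j<q}\sig_n^{2-j}Q_{j,n}(t)\Big|\leq C\sig_n^{2-q}|t|^q,
\end{equation}
where $Q_{j,n}$ is a homogeneous polynomial of degree $j$ with coefficients bounded in $n$. Then Assumption \ref{AssD} holds and
$$
D_n(r)\leq C\sig_n^{-1}e^{-cr^2}+C\sig_n^{2-q}(1+r)^{-q},\qquad r\geq0.
$$
In particular, $W_n$ satisfies the non-uniform Berry-Esseen theorem with power $q$.
\end{theorem}

\begin{corollary}\label{CorH}
Let $d=1$ and $W_n=S_n/\sig_n$, where $S_n$ is centered and has variance $\sig_n^2$.
\begin{enumerate}
\item[(a)] If $(H_m)$ holds with $m\geq3$, then
$$
|F_n(x)-\Phi(x)|\leq C\sig_n^{-1}e^{-cx^2}+C\sig_n^{-(m-1)}(1+|x|)^{-(m+1)}.
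$$
Hence \eqref{NU} holds with $s=m+1$, and $\|F_n-\Phi\|_{L^p(dx)}=O(\sig_n^{-1})$ for $p>1/(m+1)$.
\item[(b)] If $(H_3)$ holds, then Theorem \ref{Main} applies for every $s>1$, and so does Theorem \ref{Main2}. In particular, \eqref{NU} holds for an even integer $s$ as soon as the cumulants of $W_n$ of orders $3,\dots,s$ exist and are $O(\sig_n^{-1})$.
\item[(c)] If $(H_2)$ holds, then \eqref{NU} holds for every $s<3$.
\end{enumerate}
\end{corollary}

\begin{remark}
In \cite{Ha} one may also normalize by $(S_n-A_n)/B_n$ with $A_n=O(1)$ and $B_n=\sig_n+O(1)$. This replaces $F_n(x)$ by $F_n(x')$, where $x'=x+O((1+|x|)/\sig_n)$. For large $n$ we have $1+|x'|\asymp1+|x|$ and $|\Phi(x')-\Phi(x)|\leq C\sig_n^{-1}e^{-x^2/4}$. So the bounds of Corollary \ref{CorH} carry over, and they improve \cite[Theorem 5]{Ha} for every $m\geq2$.
\end{remark}

\begin{remark}
Condition \eqref{Peano} can be checked on lines through the origin. Let $W_n$ be centered with identity covariance, and let the variables $\ip{e}{W_n}$ satisfy $(H_m)$, $m\geq3$, with the same $\sig_n,C,\ve$ for all unit vectors $e$. Their cumulants of order $j\leq m$ are homogeneous polynomials in $e$, so Taylor's formula gives \eqref{Peano} with $q=m+1$. Thus uniform one dimensional estimates suffice for the bound over all convex sets.
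\end{remark}

\subsection{Optimality}

\begin{theorem}\label{Sharp}
In each of the following statements $W_n$ can be taken centered, with identity covariance.
\begin{enumerate}
\item[(a)] Let $d\geq1$, $s>1$, $0\leq k\leq s+d-1$, and let $0<K_n\to\infty$ arbitrarily slowly. There is a sequence $W_n$ which satisfies \eqref{J} with $K_n$ in place of $K$, and \eqref{LogCond} with an additional factor $K_n$, for which {\rm(ii)} and {\rm(iii)} hold but {\rm(i)} fails.
\item[(b)] For $d=1$ there is a sequence which satisfies $(H_2)$, and satisfies {\rm(ii)} for every $s$, but for which \eqref{NU} fails with $s=3$.
\item[(c)] For $d=1$ and $m\geq2$ there is a sequence satisfying $(H_m)$ for which \eqref{NU} fails for all $s>m+1$.
\end{enumerate}
\end{theorem}

\section{Proofs of Theorems \ref{Main}, \ref{Main2} and \ref{Taylor}}

In this section and the next one we usually omit the index $n$.

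\subsection{Preliminaries and the local estimate}
If $\dist(0,\partial A)\geq r$, then either $A$ or its complement lies in $\{|x|\geq r\}$. Hence $D(r)\leq\max(\bbP(|W|\geq r),\bbP(|Z|\geq r))$. Testing with $A=\{|x|<r\}$ gives a lower bound, and so
\begin{equation}\label{Triv}
\big|D(r)-\bbP(|W|\geq r)\big|\leq\bbP(|Z|\geq r).
\end{equation}
Since $e^{-L^2}=\sig^{-1}$, we also have
\begin{equation}\label{GTail}
\bbP(|Z|\geq r)\leq Ce^{-3r^2/8}\leq C\sig^{-1}e^{-r^2/8},\qquad r\geq2L.
\end{equation}
Let $\nu$ be the complex measure with Fourier transform $e^{-|t|^2/2}(1+\sig^{-1}P(t))$. It has total mass $1$, and its density is $\varphi(1+\sig^{-1}H)$ for a polynomial $H$ with bounded degree and coefficients. In particular,
\begin{equation}\label{Dens}
\varphi(x)(1+|H(x)|)\leq Ce^{-3|x|^2/8}.
\end{equation}

The next result is proved in Section \ref{SecLocal}. It uses the definition of $J(b)$, but not the inequality in \eqref{J}.

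\begin{proposition}\label{Local}
Let $b\geq1$, $r\geq 0$, and let $A\subset\{|x|\leq2\sqrt d\,b\}$ be a convex set with $\dist(0,\partial A)\geq r$. Suppose that $k=0$, or $b=1$, or $A\subset\{|x|\geq b\}$. Then
$$
|\bbP(W\in A)-\bbP(Z\in A)|\leq C\big(J(b)+\sig^{-1}e^{-r^2/8}+\sig^{-2}\big),
$$
where $C$ depends only on $d,k,\ve$ and the bounds on the degree and coefficients of $P$.
\end{proposition}

\subsection{Proof of Theorem \ref{Main} relying on Proposition \ref{Local}}
Let $I_b=[-b,b)^d$. For $b=1,2,4,\dots$ divide $I_{2b}\setminus I_b$ into $4^d-2^d$ half open cubes of side $b$, and call them \emph{cells of size $b$}. We also count $I_1$ as a cell of size $1$. A cell of size $b$ lies in $\{|x|\leq2\sqrt d\,b\}$, and unless it is $I_1$ it lies in $\{|x|\geq b\}$.

Since $J(ab)\leq a^dJ(b)$ for $a\geq1$, the bound \eqref{J} extends to $b\leq a'L$ for any fixed $a'$, with a larger constant. In this range $\sig^{-2}\leq C\sig^{-1}b^{-s}$. Therefore Proposition \ref{Local} gives
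\begin{equation}\label{Cell}
|\bbP(W\in A)-\bbP(Z\in A)|\leq C_{a'}\,\sig^{-1}b^{-s}
\end{equation}
for every convex subset $A$ of a cell of size $b\leq a'L$.

\vskip0.1cm
\emph{(ii) implies (i).} We may assume that $a\geq2$. Let $R\in[aL,2aL)$ be a power of $2$. For $r\geq R$ the required bound follows from \eqref{Triv}, \eqref{GTail} and (ii).

Now let $r<R$, and let $A$ be convex with $\dist(0,\partial A)\geq r$. Choose $E\in\{A,A^c\}$ with $E\subset\{|x|\geq r\}$. By (ii) and \eqref{GTail}, each of $W$ and $Z$ falls in $E\setminus I_R$ with probability at most $C\sig^{-1}R^{-s}$. For a cell $I\subset I_R$ of size $b$, the set $E\cap I$ is either convex or the complement in $I$ of a convex set. It is empty unless $2\sqrt d\,b\geq r$. Summing \eqref{Cell} over the cells, with $b$ running over powers of $2$, we get
$$
|\bbP(W\in E)-\bbP(Z\in E)|\leq C\sig^{-1}\Big(R^{-s}+\sum_{b\geq\max(1,\,r/(2\sqrt d))}b^{-s}\Big)\leq C\sig^{-1}(1+r)^{-s}.
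$$

\vskip0.1cm
\emph{(i) implies (iii).} Write $t=he$ with $h>0$ and $|e|=1$, and let $g(y)=\sin^{2N}y$. Applying (i) to half spaces gives $|\bbP(\ip eW\leq y)-\Phi(y)|\leq C\sig^{-1}|y|^{-s}$. After an integration by parts,
$$
\big|\bbE[g(\ip tW)]-\bbE[g(\ip tZ)]\big|\leq C\sig^{-1}\int_\bbR h|g'(hy)|\,|y|^{-s}dy=C\sig^{-1}h^s\int_\bbR|g'(y)|\,|y|^{-s}dy.
$$
The last integral is finite because $1<s<2N$.

\vskip0.1cm
\emph{(iii) implies (ii).} Let $R\in[2L,4L)$ be a power of $2$. Fix a coordinate $j$ and $0<h\leq1/R$, and put $u(x)=\sin^{2N}(hx_j)$. On a cell $I\subset I_R$ of size $b$ we have $0\leq u\leq(2hb)^{2N}$. The sets $I\cap\{u\leq y\}$ are convex, because $|hx_j|\leq1$ on $I$. Integrating \eqref{Cell} over the levels $y$ gives
$$
\big|\bbE[u(W)\one_I(W)]-\bbE[u(Z)\one_I(Z)]\big|\leq C(hb)^{2N}\sig^{-1}b^{-s}.
$$
Since $2N>s$, the sum of these bounds over all cells in $I_R$ is at most $C\sig^{-1}h^{2N}R^{2N-s}\leq C\sig^{-1}h^s$. Moreover,
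$$
\bbE[u(Z);Z\notin I_R]\leq h^s\,\bbE[|Z|^s;|Z|\geq R]\leq C\sig^{-1}h^s.
$$
Subtracting the contribution of $I_R$ from both sides of (iii), we obtain
$$
\bbE[u(W);W\notin I_R]\leq C\sig^{-1}h^s,\qquad 0<h\leq1/R.
$$
Let $r>R$ and average this over $h\in(0,1/r)$. As $\inf_{|y|\geq1}\int_0^1\sin^{2N}(hy)\,dh>0$, the $j$-th coordinate of $W$ has modulus at least $r$ with probability at most $C\sig^{-1}r^{-s}$. Summing over $j$ gives (ii) with $a=4\sqrt d$. \qed

\subsection{Proof of Theorem \ref{Main2} relying on Proposition \ref{Local}}
(a) Let $R=aL$ and $B=\{|x|<R\}$. We apply the proposition with $k=0$ and $b=R$, noting that $J(R)\leq CR^d\sig^{-1-\del}\leq C\sig^{-1-\del/2}$. Taking $A=B$, and using \eqref{GTail} and $e^{-R^2/8}\leq\sig^{-1/2}$, we get
\begin{equation}\label{Mass}
\bbP(|W|\geq R)+\bbP(|Z|\geq R)\leq C\sig^{-1-\del/2}.
\end{equation}
For $a=2$ this proves the first assertion.

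For $r\geq R$, \eqref{Master} follows from \eqref{Triv} and \eqref{GTail}. If $r<R$ and $\dist(0,\partial A)\geq r$, then also $\dist(0,\partial(A\cap B))\geq r$. The proposition for $A\cap B$, together with \eqref{Mass}, gives
$$
D(r)\leq C\sig^{-1}\big(e^{-r^2/8}+\sig^{-\del/2}\big).
$$
Finally, $\sig^{-\del/2}=e^{-\del L^2/2}\leq e^{-\del r^2/(2a^2)}$.

(b) Let $R=2L$ and write
$$
\bbE|W|^s-\bbE|Z|^s=\int_0^\infty sr^{s-1}\big(\bbP(|W|\geq r)-\bbP(|Z|\geq r)\big)dr.
$$
The integral over $[0,R)$ is $O(\sig^{-1})$ by (a). The Gaussian part of the integral over $[R,\infty)$ is $O(\sig^{-1})$ by \eqref{GTail}. Hence for $x\geq R$,
$$
(x^s-R^s)\,\bbP(|W|\geq x)\leq\int_R^\infty sr^{s-1}\bbP(|W|\geq r)\,dr\leq C\sig^{-1}.
$$
By \eqref{Mass} also $R^s\bbP(|W|\geq x)\leq C\sig^{-1}$. Now add the two bounds and apply \eqref{Master}.

(c) The power $s$ and \eqref{Triv} bound all moments of order less than $s$. Conversely, bounding a minimum by a weighted geometric mean, we have
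\begin{equation}\label{Interp}
\min(\sig^{-1-\del/2},r^{-q})\leq\sig^{-1}r^{-q\del/(2+\del)}.
\end{equation}
If the $q$-th moments are bounded, then \eqref{Mass}, Markov's inequality and \eqref{Master} therefore give the power $q\del/(2+\del)$. This is arbitrarily large. \qed

\subsection{Proofs of Theorem \ref{Taylor} and Corollary \ref{CorH}}
Here and in Section \ref{SecSharp}, $\psi$ is a fixed smooth function with $\one_{\{|x|\leq1/2\}}\leq\psi\leq\one_{\{|x|<1\}}$. We write $\hat\psi(t)=\int e^{i\ip tx}\psi(x)dx$.

\begin{proof}[Proof of Theorem \ref{Taylor}]
Let $Q=\sum_{3\leq j<q}\sig^{2-j}Q_{j}$. After decreasing $\ve$, on $\{|t|\leq\ve\sig\}$ we have $|Q(t)|\leq C|t|^3/\sig\leq|t|^2/8$ and $|\Lambda(t)-Q(t)|\leq|t|^2/8$. Let $M=\lceil q\rceil$ and define admissible polynomials by $1+\sig^{-1}P=\sum_{l=0}^{M-1}Q^l/l!$. Then for $|t|\leq\ve\sig$,
$$
|\rho(t)|\leq e^{-|t|^2/4}\big(|\Lambda(t)-Q(t)|+|Q(t)|^M\big)\leq C\sig^{2-q}|t|^qe^{-|t|^2/8}.
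$$
So Assumption \ref{AssD} holds with $\del=\min(1,q-3)$.

Since $\rho$ is uniformly bounded, the estimate $|\rho(t)|\leq C\sig^{2-q}|t|^q$ holds for $|t|>\ve\sig$ as well. By Fourier inversion and \eqref{Dens},
\begin{align*}
\bbP(|W|\geq r)\leq\bbE[1-\psi(W/r)]&\leq|\nu|\{|x|\geq r/2\}+\int|\hat\psi(t)|\,|\rho(-t/r)|\,dt\\
&\leq Ce^{-r^2/16}+C\sig^{2-q}r^{-q}.
\end{align*}
For $r\geq6L$ the first term is at most $C\sig^{-1}e^{-r^2/32}$. The theorem follows from \eqref{Master} with $a=6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{CorH}]
We have $\Lambda(0)=\Lambda'(0)=\Lambda''(0)=0$. For $m\geq3$, Taylor's formula turns $(H_m)$ into \eqref{Peano} with $q=m+1$. This proves (a) and the first sentence of (b). For the second sentence, expressing moments through cumulants gives $\bbE[W^s]=\bbE[Z^s]+O(\sig^{-1})$, and Theorem \ref{Main2}(b) applies.

Under $(H_2)$ we have $|\Lambda^{(j)}(t)|\leq C|t|^{3-j}/\sig$ for $0\leq j\leq3$ and $|t|\leq\ve\sig$. We may assume that $|\Lambda(t)|\leq t^2/4$ there. Take $P=0$, so that $\rho=e^{-t^2/2}(e^\Lambda-1)$. Differentiation gives
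$$
|\rho^{(j)}(t)|\leq C\sig^{-1}|t|^{3-j}e^{-t^2/8},\qquad 0\leq j\leq3,\quad|t|\leq\ve\sig.
$$
With $k=3$ this yields $J(b)\leq C\sig^{-1}b^{-3}\ln(2b)$, so Assumption \ref{AssS} holds for every $1<s<3$. Moreover, $|\rho(t)|\leq C\sig^{-1}|t|^3$ for all real $t$, which implies (iii) by \eqref{Diff}. Theorem \ref{Main} gives (c).
\end{proof}

\subsection{Proof of Proposition \ref{Local}}\label{SecLocal}
Fix a probability density in the Schwartz class whose Fourier transform $\chi$ has compact support in $\{|t|<\ve\}$. For example, normalize $|\hat g|^2$, where $g\ne0$ is smooth and supported in $\{|t|\leq\ve/3\}$. Let $U$ have this density and be independent of $(W,\one_\Omega)$. Put $\tilde W=W+U/\sig$, and let $\tilde\nu$ be the convolution of $\nu$ with the law of $U/\sig$.

Choose $a_0$ with $\bbP(|U|\leq a_0)\geq1/2$. We may assume that $A\neq\emptyset$. We may also assume that $\sig\geq4a_0$, since otherwise the term $\sig^{-2}$ makes the assertion trivial. For $h\geq0$ let
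$$
T_h=\{x:\dist(x,\partial A)\leq h\}=\{x:\dist(x,A)\leq h\}\setminus\{x:\dist(x,A^c)>h\}.
$$
This is a difference of two convex sets. If $\one_A(x)\neq\one_A(x+y)$, then $x\in T_{|y|}$.

\subsubsection{The Gaussian terms}
We use the standard bound $\int_{T_h}e^{-|x|^2/8}dx\leq C_dh$, valid for all convex sets $A$ (see \cite[Corollary 3.2]{BR}). If $h\leq1$, then $|x|^2\geq r^2/2-1$ on $T_h$. So \eqref{Dens} gives $|\nu|(T_h)\leq Che^{-r^2/8}$. Since $\bbE|U|<\infty$ and $\bbP(|U|>\sig/4)\leq C\sig^{-2}$, it follows that
\begin{align}
|\tilde\nu(T_h)|&\leq\bbE\big[|\nu|(T_{h+|U|/\sig})\big]\leq C(h+\sig^{-1})e^{-r^2/8}+C\sig^{-2},\qquad h\leq1/2,\label{G1}\\
|\tilde\nu(A)-\nu(A)|&\leq\bbE\big[|\nu|(T_{|U|/\sig})\big]\leq C\sig^{-1}e^{-r^2/8}+C\sig^{-2}.\label{G2}
\end{align}
The function $\varphi H$ has integral zero, and $A$ or $A^c$ lies in $\{|x|\geq r\}$. Hence \eqref{Dens} also gives
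\begin{equation}\label{G3}
|\nu(A)-\bbP(Z\in A)|\leq C\sig^{-1}e^{-r^2/8}.
\end{equation}

\subsubsection{The Fourier estimate}
Let $E$ be either $A$ or $T_h$ with $h\leq1/2$. We claim that
\begin{equation}\label{Four}
|\bbP(\tilde W\in E)-\tilde\nu(E)|\leq CJ(b).
\end{equation}
Every line meets $E$ in at most two intervals. Consequently, for each fixed $\zeta\in C_c^\infty(\bbR^d)$,
\begin{equation}\label{Osc}
\Big|\int_E\zeta(x/b)e^{-i\ip tx}dx\Big|\leq\frac{C_\zeta b^d}{1+b|t|}.
\end{equation}
Indeed, the bound $C_\zeta b^d$ is trivial. On each line parallel to $t$, one integration by parts bounds the integral by $C_\zeta/|t|$. The lines which meet the support of $\zeta(\cdot/b)$ have $(d-1)$-dimensional measure $O(b^{d-1})$.

The measure $\bbP(\{\tilde W\in\cdot\}\cap\Omega)-\tilde\nu$ has a continuous integrable density $p$, with $\hat p(t)=\rho(t)\chi(t/\sig)$. This function has compact support, so for $|\alpha|\leq k$,
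\begin{equation}\label{Inv}
x^\alpha p(x)=\frac{(-i)^{|\alpha|}}{(2\pi)^d}\int e^{-i\ip tx}\partial^\alpha\hat p(t)\,dt,\qquad |\partial^\alpha\hat p|\leq C\one_{\{|t|<\ve\sig\}}\sum_{|\alpha'|\leq k}|\partial^{\alpha'}\rho|.
\end{equation}

Suppose first that $A\subset\{|x|\geq b\}$. Then $E/b\subset\{1/2\leq|y|\leq3\sqrt d\}$. Fix $\zeta\in C_c^\infty(\bbR^d\setminus\{0\})$ equal to $1$ on this annulus, and for $|\alpha|=k$ put
$$
\zeta_\alpha(y)=\frac{\zeta(y)y^\alpha}{\sum_{|\alpha'|=k}y^{2\alpha'}}.
$$
Then $\sum_{|\alpha|=k}y^\alpha\zeta_\alpha(y)=1$ on $E/b$, whence
$$
\int_Ep(x)\,dx=b^{-k}\sum_{|\alpha|=k}\int_E\zeta_\alpha(x/b)\,x^\alpha p(x)\,dx.
$$
Inserting \eqref{Inv} and using Fubini's theorem and \eqref{Osc}, we bound this by $CJ(b)$. Removing the event $\Omega$ costs at most $\bbP(\Omega^c)\leq J(b)$, and \eqref{Four} follows.

If $k=0$ or $b=1$, we take instead $\zeta\in C_c^\infty(\bbR^d)$ equal to $1$ on $\{|y|\leq3\sqrt d\}$ and use \eqref{Inv} with $\alpha=0$. This gives \eqref{Four} again, because $b^{-k}=1$.

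\subsubsection{Removing the smoothing}
Let $h\leq1/4$. If $W\in T_h$ and $|U|\leq a_0$, then $\tilde W\in T_{h+a_0/\sig}$. By independence, \eqref{Four} and \eqref{G1},
$$
\bbP(W\in T_h)\leq2\,\bbP(\tilde W\in T_{h+a_0/\sig})\leq C\big(J(b)+(h+\sig^{-1})e^{-r^2/8}+\sig^{-2}\big).
$$
We condition on $U$ and apply this with $h=|U|/\sig$ when $|U|\leq\sig/4$. This gives
$$
|\bbP(W\in A)-\bbP(\tilde W\in A)|\leq\bbP(W\in T_{|U|/\sig})\leq C\big(J(b)+\sig^{-1}e^{-r^2/8}+\sig^{-2}\big).
$$
Together with \eqref{Four} for $E=A$, \eqref{G2} and \eqref{G3}, this proves the proposition. \qed

\section{Counterexamples: proof of Theorem \ref{Sharp}}\label{SecSharp}
In (a) and (b) we construct $W_n$ for large $n$, and take $W_n=Z$ for the remaining indices.

\subsection{The accuracy of the expansion}
Put $\omega=\min(\sqrt{K_n},L)\to\infty$ and $\eta=\omega\sig^{-1}L^{-(s+d-1)}\leq\sig^{-1}$. Fix an integer $M>s+d$ with $M\equiv1\pmod4$, and let $W$ have the density
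$$
\varphi(x)+\eta\,\partial_1^M\big[\cos(x_1)\psi(x/L)\big].
$$
The second term is $O(\eta)$ and is supported in $\{|x|\leq L\}$, where $\varphi\geq c\sig^{-1/2}$. Its moments of order less than $M$ vanish. So for large $n$ this is a probability density with mean zero and identity covariance. Condition (ii) holds by \eqref{GTail}.

With $P=0$ and $e_1=(1,0,\dots,0)$ we have
$$
\rho(t)=\tfrac12\eta(-it_1)^ML^d\big[\hat\psi(L(t+e_1))+\hat\psi(L(t-e_1))\big].
$$
As $\hat\psi$ is a Schwartz function, $|\partial^\alpha\rho(t)|\leq C\eta|t|^{M-|\alpha|}$ for $|t|\leq1/2$ and $|\alpha|\leq k$. With $\alpha=0$ this gives (iii), by \eqref{Diff}. Also $\int|\partial^\alpha\rho|\,dt\leq C\eta L^{|\alpha|}$. Since $M>k$, we conclude that
$$
\sum_{|\alpha|\leq k}\int|\partial^\alpha\rho(t)|\frac{dt}{|t|}\leq C\eta L^k=C\omega\sig^{-1}L^{-(s+d-1-k)}.
$$
Hence $b^sJ(b)\leq C\omega\sig^{-1}\leq K_n\sig^{-1}$ for $1\leq b\leq L$ and large $n$.

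Now choose $y\in2\pi\bbZ\cap[L/8,L/4]$ and let $A=\{x_1\leq y\}$. Since $\cos^{(M-1)}(y)=1$,
$$
\bbP(W\in A)-\bbP(Z\in A)=\eta L^{d-1}\Big(\int_{\bbR^{d-1}}\psi(y/L,x')\,dx'+O(1/L)\Big)\geq c\,\omega\sig^{-1}L^{-s}.
$$
For $d=1$ the integral means $\psi(y/L)=1$. Thus $\sig y^sD(y)\to\infty$, and (i) fails. This proves (a).

\subsection{Three derivatives do not give the power three}
The construction is modelled on Fej\'er's bounded trigonometric polynomials with large partial sums. Let $b=\lfloor L/19\rfloor$, write $\del_y$ for the unit mass at $y$, and define
$$
\kappa_0=\del_{4b}+\sum_{j=1}^b\frac{\del_{2b+j}-\del_{2b-j}}{j},\qquad\kappa=\sig^{-1}b^{-3}\,(\del_{5b}-\del_0)^{*3}*\kappa_0.
$$
The moments of $\kappa$ of orders $0,1,2$ vanish, and its total variation is $\|\kappa\|=O(\sig^{-1}b^{-3}\ln b)$. It has an atom of mass $\sig^{-1}b^{-3}$ at $19b$, and its other atoms lie in $[b,18b]$.

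We claim that $\varphi+\varphi*\kappa\geq0$ for large $n$. If $x\leq19b$ and $y\geq0$, then
$$
\varphi(x-y)/\varphi(x)=e^{xy-y^2/2}\leq e^{(19b)^2/2}\leq\sig^{1/2},
$$
so $|\varphi*\kappa(x)|\leq\varphi(x)$. If $x\geq19b$ and $y\leq18b$, then $\varphi(x-y)\leq e^{-b^2/2}\varphi(x-19b)$, so the positive atom at $19b$ outweighs all the others. This proves the claim.

Let $W$ have the density $\varphi+\varphi*\kappa$. It has mean $0$ and variance $1$. It satisfies (ii) for every $s$, because
$$
\bbP(|W|\geq r)\leq\bbP(|Z|\geq r)+\|\kappa\|\,\bbP(|Z|\geq r/2),\qquad r\geq2L.
$$
The sums $\sum_{j\leq b}j^{-1}\sin(jt)$ are bounded uniformly in $b$ and $t$. Hence $|\hat\kappa|\leq C\sig^{-1}b^{-3}$. Since $\hat\kappa$ is a trigonometric polynomial of degree $19b$, Bernstein's inequality gives $|\hat\kappa^{(j)}|\leq C\sig^{-1}b^{j-3}$ for $j\leq3$. Thus $\Lambda=\ln(1+\hat\kappa)$ satisfies $|\Lambda'''|\leq C\sig^{-1}$ on $\bbR$, and $(H_2)$ holds. On the other hand,
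$$
F_n(2b)-\Phi(2b)=\int\Phi(2b-y)\,\kappa(dy)=\sig^{-1}b^{-3}\Big(\sum_{j=1}^b\frac{\Phi(j)-\Phi(-j)}j+o(1)\Big),
$$
where $o(1)$ accounts for the atoms in $[4b,19b]$. The sum equals $\ln b+O(1)$, so \eqref{NU} fails with $s=3$. This proves (b).

\subsection{Powers above $m+1$}
Take sums of centered iid variables with a finite absolute moment of order $m+1$ and none of higher order. The logarithm of the characteristic function of one summand is $C^{m+1}$ near $0$, so $(H_m)$ holds. If \eqref{NU} held with $s>m+1$, then $W_n$, and hence each summand, would have finite moments of all orders below $s$. This proves (c). \qed

\section{Examples}

\subsection{Analytic schemes}
Let $W_n$ be centered with identity covariance. Suppose that $\ln\bbE[e^{z\cdot W_n}]$ is analytic and $O(\sig_n^2)$ on $\{z\in\bbC^d:|z|<\ve\sig_n\}$. For $d=1$ this is how most of the examples in \cite{Ha} are treated. Cauchy's estimates give \eqref{Peano} with $q=4$ on a smaller ball. They also give $\bbE[e^{z\cdot W_n}]\leq e^{C|z|^2}$ for real $|z|\leq\ve\sig_n/2$, and hence $\bbP(|W_n|\geq r)\leq Ce^{-c\min(r^2,\sig_nr)}$. Now \eqref{Master} with $a$ large yields, with a smaller $c$,
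$$
D_n(r)\leq C\sig_n^{-1}e^{-c\min(r^2,\sig_nr)}.
$$
So here the polynomial weights can be replaced by an exponential one. This bound is close to classical theorems of Cram\'er type, see \cite{SS}. The next example lies outside that theory.

\subsection{Application to Young towers with polynomial tails}\label{SecTower}
We use the expanding towers of \cite{Yo}. Let $F$ be a measure preserving map of a probability space $(Y,\fm)$. Let $\cP$ be a countable generating partition, each element of which is mapped by $F$ bijectively and non-singularly onto $Y$. Fix $\theta\in(0,1)$ and put $d_\theta(y,y')=\theta^j$, where $j\geq0$ is the first time at which $F^jy$ and $F^jy'$ lie in different elements of $\cP$. We assume that the logarithm of the Jacobian of $F$ is $d_\theta$-Lipschitz on the elements of $\cP$, with a common constant.

Let $\tau:Y\to\bbN$ be constant on the elements of $\cP$. Suppose that its values have greatest common divisor $1$, and that
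$$
\fm(\tau>n)=O(n^{-\beta})\quad\text{for some }\beta>3.
$$
The tower is $X=\{(y,l):0\leq l<\tau(y)\}$, with $T(y,l)=(y,l+1)$ if $l+1<\tau(y)$ and $T(y,l)=(Fy,0)$ otherwise. The map $T$ preserves $\mu=(\fm\times\text{counting})/\bar\tau$, where $\bar\tau=\int\tau\,d\fm$.

Let $v:X\to\bbR^d$ be bounded with $\int v\,d\mu=0$. We assume that it is Lipschitz, in the sense that $|v(y,l)-v(y',l)|\leq Cd_\theta(y,y')$ for $y,y'$ in the same element of $\cP$. Put
$$
S_n=\sum_{j<n}v\circ T^j,\qquad V_l(y)=\sum_{j<l}v(y,j),\qquad V(y)=V_{\tau(y)}(y).
$$
Then $\int V\,d\fm=0$. It is well known that the asymptotic covariance $\Sigma=\lim n^{-1}\operatorname{Cov}_\mu(S_n)$ exists and satisfies $\bar\tau\Sigma=\lim n^{-1}\operatorname{Cov}_\fm(\sum_{j<n}V\circ F^j)$; see \cite{Go2}.

\begin{theorem}\label{Tower}
In the above setting suppose that $\Sigma$ is invertible. Let $W_n=(n\Sigma)^{-1/2}S_n$ on $(X,\mu)$ and $\sig_n=\sqrt n$, $n\geq9$. Then for every $s>1$ there is $C>0$ such that
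$$
D_n(r)\leq Cn^{-1/2}(1+r)^{-s}+Cn^{1-\beta/2}(1+r)^{-\beta}\one_{\{r\leq C\sqrt n\}},\qquad r\geq0.
$$
In particular, $W_n$ satisfies the non-uniform Berry-Esseen theorem with power $2\beta-3$.
\end{theorem}

For $d=1$ the uniform bound is due to Gou\"ezel \cite{Go2}. To see that the power is optimal, consider the intermittent map of \cite{LSV},
$$
T(x)=x(1+2^\gamma x^\gamma)\ \text{ for }0\leq x\leq\tfrac12,\qquad T(x)=2x-1\ \text{ for }\tfrac12<x\leq1,
$$
with its absolutely continuous invariant probability measure $\mu$.

\begin{corollary}\label{LSV}
Let $0<\gamma<1/3$. Let $v:[0,1]\to\bbR^d$ be H\"older continuous, with $\int v\,d\mu=0$, $v(0)\neq0$ and $\Sigma$ invertible. Then $W_n$ satisfies the non-uniform Berry-Esseen theorem with power $s$ if and only if $s\leq2/\gamma-3$. For $d=1$, condition $(H_m)$ fails for every $m>1/\gamma-1$.
\end{corollary}

\begin{proof}
The first return to $(1/2,1]$ gives a tower as above with $\beta=1/\gamma$, and $v$ lifts to a Lipschitz function for a suitable $\theta$ (see \cite{Yo}). So Theorem \ref{Tower} gives the power $2\beta-3$.

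Let $x_0=1/2$ and let $x_{j+1}$ be the preimage of $x_j$ in $[0,1/2]$. It is standard that $x_j\asymp j^{-\beta}$ and $\mu([0,x_j])\asymp j^{1-\beta}$ (see \cite{Yo}). Choose $j_0$ with $|v-v(0)|\leq|v(0)|/2$ on $[0,x_{j_0}]$. Then $|S_n|\geq n|v(0)|/2$ on $[0,x_{n+j_0}]$, so
$$
\mu(|W_n|\geq c\sqrt n)\geq cn^{1-\beta}.
$$
By \eqref{Triv}, the power $s$ bounds the left side by $Cn^{-(1+s)/2}$, which forces $s\leq2\beta-3$. If $d=1$ and $(H_m)$ holds with $m\geq3$, then Corollary \ref{CorH}(a) bounds it by $Cn^{-m}$, since $\operatorname{Var}(S_n)\asymp n$. This forces $m\leq\beta-1$. Note that every integer $m>\beta-1$ is at least $3$.
\end{proof}

From now on we replace $v$ by $\Sigma^{-1/2}v$, so that $\Sigma$ is the identity. Theorem \ref{Tower} rests on two lemmas, which are proved below.

\begin{lemma}\label{LemF}
In the setting of Theorem \ref{Tower}, Assumption \ref{AssD} holds.
\end{lemma}

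\begin{lemma}\label{LemT}
In the setting of Theorem \ref{Tower}, for every $q>\beta$ and $r>0$ we have
$$
\mu(|W_n|\geq r)\leq C_q\big(r^{-q}+n^{1-\beta/2}r^{-\beta}\big).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{Tower} relying on Lemmas \ref{LemF} and \ref{LemT}]
By Theorem \ref{Main2}(a) and the two lemmas, for $r\geq2L_n$,
$$
\mu(|W_n|\geq r)\leq C\min(\sig_n^{-1-\del/2},r^{-q})+Cn^{1-\beta/2}r^{-\beta}.
$$
The left side vanishes for $r>\|v\|_\infty\sqrt n$. The first assertion follows from \eqref{Interp} with $q$ large and \eqref{Master}. The second follows because $n^{1-\beta/2}\leq C'n^{-1/2}(1+r)^{3-\beta}$ when $r\leq C\sqrt n$.
\end{proof}

\subsubsection{The transfer operator}
Fix $p>3$ and $\eta\in(0,1)$ with $p+\eta<\beta$. Let $\cB$ be the space of bounded $d_\theta^\eta$-Lipschitz functions on $Y$, normed by the supremum plus the Lipschitz constant. Let $\|\cdot\|_a$ be the same norm computed on $a\in\cP$, and let $\cL$ be the transfer operator of $F$ with respect to $\fm$. We use the following standard facts (see \cite{Sa,Go1,Go2}).
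\begin{enumerate}
\item[(T1)] $\|\cL(\one_aw)\|\leq C\fm(a)\|w\|_a$ for all $a\in\cP$.
\item[(T2)] $\|\cL^jw-\int w\,d\fm\|\leq Ce^{-cj}\|w\|$ for all $w\in\cB$.
\item[(T3)] The operator $w\mapsto w-\cL(z^\tau w)$ is invertible on $\cB$ when $|z|\leq1$ and $z\neq1$.
\end{enumerate}

\subsubsection{Proof of Lemma \ref{LemF}}
We use the renewal decomposition of \cite{Sa,Go2}. As in \cite{Me}, we truncate the return time in order to continue the generating function beyond the unit circle. It is enough to consider large $n$.

\vskip0.1cm
\emph{Step 1: truncation.} Choose $\del\in(0,1/2)$ with $p(1/2-\del)\geq3/2+\del$, and set
$$
M=\lfloor n^{1/2-\del}\rfloor,\qquad\ell=\ln n.
$$
Then
\begin{equation}\label{Mj}
M^{j-p}\leq Cn^{(j-3)/2-\del},\qquad j=0,1,2.
\end{equation}
Let $\Omega_n$ be the set of points whose orbit stays in $\{(y,l):\tau(y)\leq M\}$ at times $0,\dots,n$. A point outside $\Omega_n$ either starts in a column of height greater than $M$, or enters the base of such a column by time $n$. Therefore
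\begin{equation}\label{Om}
\mu(\Omega_n^c)\leq C(M^{1-\beta}+nM^{-\beta})\leq Cn^{-1/2-\del}.
\end{equation}

For $u\in\bbC$ with $\Re u\leq1/M$ and $\xi\in\bbR^d$ with $|\xi|\leq1$, define an operator, a function and a functional by
\begin{gather*}
R(u,\xi)w=\cL\big(\one_{\{\tau\leq M\}}e^{u\tau+i\ip\xi V}w\big),\qquad
B(u,\xi)=\cL\Big(\one_{\{\tau\leq M\}}\sum_{l=0}^{\tau-1}e^{u(\tau-l)+i\ip\xi{V-V_l}}\Big),\\
E(u,\xi)w=\frac1{\bar\tau}\int_{\{\tau\leq M\}}\sum_{l=0}^{\tau-1}e^{ul+i\ip\xi{V_l}}\,w\,d\fm.
\end{gather*}
They are polynomials in $z=e^u$. Since $n\geq M$, each orbit in $\Omega_n$ returns to the base by time $n$. Up to time $n$ it splits uniquely into the part before the first return, some number $j\geq0$ of complete excursions, and the part after the last return. By the duality between $\cL$ and $F$, these parts correspond to $B$, $R^j$ and $E$. Thus
$$
a_n(\xi):=\int_{\Omega_n}e^{i\ip\xi{S_n}}d\mu
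$$
is the coefficient of $z^n$ in the expansion at $z=0$ of
$$
G=\sum_{j\geq0}ER^jB=E(I-R)^{-1}B.
$$

\vskip0.1cm
\emph{Step 2: perturbation.} Write $R_\infty,B_\infty,E_\infty$ for the same objects without truncation, defined for $\Re u\leq0$. On $a\in\cP$ we have $\|V_l\|_a\leq C\tau(a)$. Since $|e^{ix}-e^{ix'}|\leq2|x-x'|^\eta$, the functions $e^{i\ip\xi{V_l}}$ and $e^{i\ip\xi{V-V_l}}$ have norms at most $C\tau(a)^\eta$ there.

By (T1), a derivative of $R$ of total order $j$ in $(u,\xi)$ therefore has norm at most $C\int_{\{\tau\leq M\}}\tau^{j+\eta}d\fm$. This is $O(1)$ for $j\leq3$ and $O(M)$ for $j=4$. In the same way, for $\Re u\leq0$ the derivatives of $R-R_\infty$ of order $j\leq2$ are $O(M^{j-p})$. The derivatives of $B$ and $E$ of order at most $2$ are $O(1)$. At the origin, $B$ and $E$ differ from $B_\infty$ and $E_\infty$ by $O(M^{1-p})$.

For a small $\ve_1>0$ consider the convex set
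$$
\cU=\{(u,\xi):\ |u|\leq\ve_1,\ \Re u\leq1/M,\ |\xi|\leq\ve_1\}.
$$
On $\cU$ the operator $R$ is close to $\cL$. By (T2) and perturbation theory (see \cite{HeHe}), it has a simple eigenvalue $\la$ near $1$ with projection $\Pi$, and for $\la\ne1$,
\begin{equation}\label{Res}
(I-R)^{-1}=(1-\la)^{-1}\Pi+\cN,
\end{equation}
where $\cN$ is uniformly bounded and analytic in $u$. Both $\la$ and $\Pi$ are fixed analytic functions of the operator $R$. By the chain rule, their derivatives of order at most $3$ are $O(1)$, and those of order $4$ are $O(M)$. Their derivatives of order $j\leq2$ at the origin differ from the untruncated ones by $O(M^{j-p})$.

For the untruncated eigenvalue, the usual formulas at the origin give $\la_\infty=1$, $\partial_u\la_\infty=\bar\tau$, $\nabla_\xi\la_\infty=i\int V\,d\fm=0$ and $\nabla_\xi^2\la_\infty=-\bar\tau\Sigma=-\bar\tau I$. By \eqref{Mj}, truncation changes the corresponding terms of the Taylor polynomial by at most
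$$
C\big(n^{-3/2}+n^{-1}(|u|+|\xi|)+n^{-1/2}|\xi|^2\big)\leq C\big(n^{-3/2}+|u|^2+|\xi|^3\big).
$$
Hence on $\cU$,
\begin{equation}\label{Rough}
\la-1=\bar\tau\big(u-|\xi|^2/2\big)+O\big(|u|^2+|u||\xi|+|\xi|^3+n^{-3/2}\big).
\end{equation}
We fix $\ve_1$ so small that, for large $n$, the error in \eqref{Rough} is at most half of the main term in modulus whenever
\begin{equation}\label{Dom}
7\,\big|u-|\xi|^2/2\big|\geq|u|+|\xi|^2\geq\ell^2/n.
\end{equation}
At such points $|1-\la|\geq c/n$, and so $G=O(n)$.

Next let $|u|\geq\ve_1$, $|\Im u|\leq\pi$ and $\Re u\leq1/M$. With $u'=\min(\Re u,0)+i\Im u$ we have $\|R(u,\xi)-R_\infty(u',0)\|\leq C(|\xi|+1/M)$. By (T3) and compactness in the variable $z$, the operators $(I-R_\infty(u',0))^{-1}$ are uniformly bounded. So there is $\ve\in(0,\ve_1)$ such that $G$ is analytic and uniformly bounded for these $u$, provided $|\xi|\leq\ve$.

\vskip0.1cm
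\emph{Step 3: large frequencies.} Let $\ell/\sqrt n\leq|\xi|\leq\ve$ and $\Re u\leq\ell^2/(4n)$. Then $|u-|\xi|^2/2|\geq|\xi|^2/4$, and consequently $|u-|\xi|^2/2|\geq|u|/3$. So \eqref{Dom} holds. Thus $G$ is analytic and $O(n)$ on $\{|z|\leq e^{\ell^2/(4n)}\}$, and Cauchy's formula gives
\begin{equation}\label{High}
|a_n(\xi)|\leq Cne^{-\ell^2/4}.
\end{equation}

\vskip0.1cm
\emph{Step 4: small frequencies.} Let $|\xi|\leq\ell/\sqrt n$. Now \eqref{Dom} holds whenever $|u|\geq\ell^2/n$. By Rouch\'e's theorem, $\la(\cdot,\xi)-1$ has exactly one zero $u_\xi$ in $\{|u|<\ell^2/n\}$, and it is simple. We move the contour in Cauchy's formula to $|z|=e^{\ell^2/n}$ and use \eqref{Res}. This gives
\begin{equation}\label{Pole}
a_n(\xi)=e^{-nu_\xi}\Psi(u_\xi,\xi)+O(ne^{-\ell^2}),\qquad\Psi=\frac{E\Pi B}{\partial_u\la}.
\end{equation}

Below, $p_j$ and $\tilde p_j$ denote homogeneous polynomials of degree $j$ with coefficients bounded in $n$. At the origin $B_\infty=\cL\tau$, $\Pi_\infty w=\int w\,d\fm$ and $E_\infty1=1$. Hence $\Psi(0,0)=1+O(M^{1-p})=1+O(1/n)$. Since $\Psi$ has bounded derivatives up to order $2$ near the origin,
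$$
\Psi(u_\xi,\xi)=1+\tilde p_1(\xi)+O(\ell^2/n).
$$

Next we expand $\la$ to third order. The remainder is $O(M\ell^4/n^2)$, and the terms containing $u^2$ or $u\xi_i\xi_j$ are $O(\ell^4/n^2)$. Using \eqref{Mj} as well, the equation $\la(u_\xi,\xi)=1$ becomes
$$
u_\xi-|\xi|^2/2+u_\xi p_1(\xi)+p_3(\xi)=O(\ell^4n^{-3/2-\del}).
$$
In particular $u_\xi=|\xi|^2/2+O(\ell^4n^{-3/2})$. Substituting this in the term $u_\xi p_1(\xi)$, we get
$$
u_\xi=|\xi|^2/2-\tilde p_3(\xi)+O(\ell^4n^{-3/2-\del}).
$$

Put $\xi=t/\sqrt n$ and $P_n=\tilde p_1+\tilde p_3$. These polynomials are admissible, and \eqref{Pole} shows that
$$
\rho_n(t)=a_n(t/\sqrt n)-e^{-|t|^2/2}\big(1+n^{-1/2}P_n(t)\big)=O(\ell^4n^{-1/2-\del}),\qquad|t|\leq\ell.
$$
For $\ell\leq|t|\leq\ve\sqrt n$ we have $\rho_n(t)=O(ne^{-\ell^2/4})$ by \eqref{High}. Hence the integral of $|\rho_n|$ over $\{|t|<\ve\sqrt n\}$ is $O(\ell^{d+4}n^{-1/2-\del})=O(\sig_n^{-1-\del})$. Together with \eqref{Om}, this proves the lemma. \qed

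\subsubsection{Proof of Lemma \ref{LemT}}
Deviation bounds of this type are known, see \cite{DGM}. We include a short proof for completeness. Put $x=r\sqrt n$. We may assume that $r$ exceeds a large constant and that $x\leq\|v\|_\infty n$.

For a function $g$ on $Y$ let $g^*=\max_{k\leq n}|\sum_{j<k}g\circ F^j|$. Splitting an orbit into excursions, we see that
$$
|S_n(y,l)|\leq V^*(Fy)+2\|v\|_\infty\max_{0\leq j\leq n}\tau(F^jy).
$$
Under $\mu$ the point $Fy$ has the density $\cL\tau/\bar\tau$ with respect to $\fm$, which is bounded by (T1). Also $\mu(\tau(y)>cx)\leq Cx^{1-\beta}\leq Cnx^{-\beta}$. Therefore
$$
\mu(|S_n|\geq x)\leq C\fm(V^*\geq x/2)+Cnx^{-\beta}.
$$
Let $g=V\one_{\{\tau\leq x\}}-\int V\one_{\{\tau\leq x\}}d\fm$. The subtracted constant is $O(x^{1-\beta})$, and $nx^{1-\beta}\leq x/r^2$. Hence
$$
\fm(V^*\geq x/2)\leq\fm(g^*\geq x/4)+Cnx^{-\beta}.
$$

By (T1) and (T2), the function $h=\sum_{j\geq1}\cL^jg$ is bounded uniformly in $x$. The function $\tilde g=g+h-h\circ F$ satisfies $\cL\tilde g=0$ and $|\tilde g|\leq C\min(\tau,x)$. So the $\tilde g\circ F^j$, $j<n$, are martingale differences when read in reverse order. Their conditional second moments are at most $C\|\cL(\tau^2)\|_\infty\leq C$, and $\int|\tilde g|^qd\fm\leq Cx^{q-\beta}$.

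We use Burkholder's inequality \cite[Theorem 2.11]{HaHe}: for martingale differences $X_j$ with filtration $\mathcal F_j$ and $q\geq2$,
$$
\bbE\max_{k\leq n}\Big|\sum_{j\leq k}X_j\Big|^q\leq C_q\,\bbE\Big(\sum_{j\leq n}\bbE[X_j^2|\mathcal F_{j-1}]\Big)^{q/2}+C_q\sum_{j\leq n}\bbE|X_j|^q.
$$
Apply it to each coordinate of $\tilde g$. Reversing the order changes the maximum by a factor of at most $2$, and $g^*\leq\tilde g^*+2\|h\|_\infty$. Thus $\int(g^*)^qd\fm\leq C(n^{q/2}+nx^{q-\beta})$. By Markov's inequality, $\fm(g^*\geq x/4)\leq C(r^{-q}+nx^{-\beta})$, and the lemma follows. \qed

\end{document}
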